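# Importance Sampling for Nonlinear Models Without Embeddings or Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajmohan and Roosta (2025) showed that a nonlinear least-squares model trained on an importance sample has loss within $O(\varepsilon)$ of optimal. Their argument combines an adjoint representation, a subspace embedding and an $\varepsilon$-net. We prove their theorem without any of the three, by bounding a single integral from above and from below. The only probabilistic tool is Markov's inequality. The proof covers both leverage and norm scores and keeps the original error constant. It also lowers the sample size to $O((p\log(6/\varepsilon)+\log(1/\delta))/\varepsilon^2)$, for $p$ parameters and failure probability $\delta$.

## 1. Introduction

Fitting a model with $p$ parameters to $n$ data points under the squared loss means solving

$$
\min_{\theta\in\mathbb R^p}\Big\{\mathcal L(\theta)=\sum_{i=1}^n f_i(\theta)^2\Big\},\tag{1}
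$$

where $f_i$ is the residual at the $i$th point. For large $n$, one would rather train on a small reweighted sample $\mathcal S$. If $\theta^\star$ solves (1) and $\theta^\star_{\mathcal S}$ solves the sampled problem, the guarantee sought is

$$
\mathcal L(\theta^\star_{\mathcal S})\le \mathcal L(\theta^\star)+O(\varepsilon).\tag{2}
$$

Rajmohan and Roosta (2025, Theorem 3.1) obtain (2) by approximating the *values* of $\mathcal L$ to relative accuracy. A minimizer, however, depends only on *differences* of values. The Lipschitz constant in their error bound already controls these differences term by term, which permits a much shorter proof.

**Contributions.**

1. We give an elementary, self-contained proof of their theorem, with a smaller sample size and an error bound no larger than theirs.
2. We justify the theorem for norm scores, for which an intermediate step of the original argument fails (Remark 3.1).

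**Notation.** The Euclidean norm is $\|\cdot\|$, and logarithms are natural. Throughout, $\mathcal B\subset\mathbb R^p$ is a closed ball of radius $R>0$, and $\mu$ is the uniform probability measure on $\mathcal B$. The constraint set $\mathcal C\subseteq\mathcal B$ is arbitrary, except that it contains $\theta^\star$. We write $\operatorname{Lip}(h)$ for the Lipschitz constant of $h$ on $\mathcal B$.

## 2. Background and Related Work

**Importance Sampling in Linear Models.** For affine residuals, leverage score sampling preserves the norms of all vectors in a subspace, and hence the whole objective (Woodruff, 2014). Gajjar et al. (2026) refine the scores for constrained linear regression. Sensitivity sampling (Langberg and Schulman, 2010) extends the approach to other sums of nonnegative functions.

**Importance Sampling in Nonlinear Models.** Gajjar et al. (2023, 2024) treat single-index models without reading the labels in advance. Their bounds multiply the optimal loss by a constant factor.

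Rajmohan and Roosta (2025) treat general residuals. Their dual matrix $F(\theta)\in\mathbb R^{n\times(p+1)}$ has rows $\big(\int_0^1\nabla f_i(z\theta)\,dz,\ f_i(0)\big)$, so it maps $(\theta,1)$ to the vector of residuals. The scores $\tau_i(\theta)$ are either its leverage scores or its squared row norms, normalized to sum to one.

Given a distribution $(\tau_i)$, draw $\mathcal S=(i_1,\dots,i_s)$ independently from it and set

$$
\mathcal L_{\mathcal S}(\theta)=\frac1s\sum_{k=1}^s\frac{f_{i_k}(\theta)^2}{\tau_{i_k}},
\qquad
\theta^\star_{\mathcal S}\in\operatorname*{arg\,min}_{\theta\in\mathcal C}\mathcal L_{\mathcal S}(\theta).
$$

Their theorem assumes that, for some $\beta\in(0,1]$,

$$
\beta\,\tau_i(\theta)\le\tau_i\quad\text{for all } i \text{ and all }\theta\in\mathcal C,\tag{3}
$$

and that, for $\varepsilon,\delta\in(0,1)$ and a sufficiently large constant $K$,

$$
s\ge K\,\frac{p\log(p/\delta)+p^2\log(p/\varepsilon)}{\beta\varepsilon^2}.\tag{4}
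$$

It concludes that (2) holds with probability at least $1-\delta$. The explicit form of the conclusion, displayed just before their theorem, is

$$
\mathcal L(\theta^\star_{\mathcal S})\le\mathcal L(\theta^\star)+\frac{\varepsilon}{1-\varepsilon}\Big(\mathcal L(\theta^\star)+(2-\varepsilon)R\Lambda\Big),
\qquad
\Lambda=\max_{\mathcal S}\operatorname{Lip}(\mathcal L_{\mathcal S}).\tag{5}
$$

Here $\Lambda$ is their $L(f,\mathbf X,R)$, and the maximum runs over all possible samples. Like them, we take $\Lambda$ to be finite. Appendix A.2 treats the remaining case.

**Uniform Bounds for Lipschitz Losses.** It is classical that $\widetilde O(p/\varepsilon^2)$ samples give uniform convergence for Lipschitz losses on a ball (Shapiro and Nemirovski, 2005; Shalev-Shwartz et al., 2009; see Feldman, 2016, Section 3). The standard proof applies a tail inequality at every point of a net.

We use two other known devices. Integrating an exponential moment over the parameter is the method of mixtures (Robbins, 1970), which also underlies PAC-Bayes bounds (Alquier, 2021). Shrinking a convex set toward a chosen point is the device of Blum and Kalai (1999). The closest argument we know is that of Lee et al. (2024, Theorem 3.1), who combine the two for likelihood ratios. Our contribution is to show that, after centering, these devices alone prove the nonlinear sampling theorem.

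## 3. Nonlinear Approximation: A Direct Approach

### 3.1. Centered Losses

We need only one consequence of (3):

$$
\tau_i=0\quad\Longrightarrow\quad f_i=0\text{ on }\mathcal C.\tag{6}
$$

Indeed, a row of $F(\theta)$ whose score of either kind is zero is a zero row. Deleting the indices with $\tau_i=0$ changes neither $\mathcal L$ on $\mathcal C$ nor any $\mathcal L_{\mathcal S}$. So we assume that every $\tau_i$ is positive.

Put $g_i=f_i^2/\tau_i$. This is the sampled loss when every draw equals $i$, so it is $\Lambda$-Lipschitz. Hence so is the average $\mathcal L=\sum_i\tau_ig_i$. If $\Lambda=0$ there is nothing to prove, so let $\Lambda>0$.

**Definition 3.1 (Centered Losses).** For $\theta\in\mathcal B$, let

$$
u_i(\theta)=\frac{(\mathcal L-g_i)(\theta)-(\mathcal L-g_i)(\theta^\star)}{4R\Lambda},
\qquad
U(\theta)=\sum_{k=1}^s u_{i_k}(\theta).
$$

Each $u_i$ is $1/(2R)$-Lipschitz and vanishes at $\theta^\star$, so $|u_i|\le1$ on $\mathcal B$. Also $\sum_i\tau_iu_i=0$. Finally, $\mathcal L_{\mathcal S}(\theta^\star_{\mathcal S})\le\mathcal L_{\mathcal S}(\theta^\star)$ gives

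$$
\mathcal L(\theta^\star_{\mathcal S})-\mathcal L(\theta^\star)\le\frac{4R\Lambda}{s}\,U(\theta^\star_{\mathcal S}).\tag{7}
$$

### 3.2. Parameter-independent Approximation

Fix $t\in(0,1)$. We control $U$ at all parameters at once through the random variable

$$
Z=\int_{\mathcal B}e^{tU}\,d\mu .
$$

**Upper bounding $Z$.** Since $e^x\le1+x+x^2$ for $|x|\le1$, every fixed $\theta\in\mathcal B$ satisfies

$$
\mathbb E\,e^{tU(\theta)}=\Big(\sum_i\tau_ie^{tu_i(\theta)}\Big)^s\le(1+t^2)^s\le e^{st^2}.
$$

Thus $\mathbb EZ\le e^{st^2}$. By Markov's inequality, with probability at least $1-\delta$,

$$
Z\le e^{st^2}/\delta.\tag{8}
$$

**Lower bounding $Z$.** Take any sample and any $\theta\in\mathcal B$. The ball $\mathcal B_\theta=(1-t)\theta+t\mathcal B$ lies in $\mathcal B$ and has measure $t^p$. Its points are within $2tR$ of $\theta$, so $U\ge U(\theta)-st$ on it. Therefore

$$
Z\ge t^p\,e^{tU(\theta)-st^2}.\tag{9}
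$$

Comparing (8) with (9), we get, with probability at least $1-\delta$,

$$
tU(\theta)\le2st^2+p\log(1/t)+\log(1/\delta)\qquad\text{for all }\theta\in\mathcal B.\tag{10}
$$

This yields the theorem.

**Theorem 3.1 (Main Result).** *Let $\varepsilon,\delta\in(0,1)$, and let $(\tau_i)$ be any distribution satisfying (6). If*

$$
s\ge\frac{36}{\varepsilon^2}\Big(p\log\frac6\varepsilon+\log\frac1\delta\Big),\tag{11}
$$

*then with probability at least $1-\delta$,*

$$
\mathcal L(\theta^\star_{\mathcal S})\le\mathcal L(\theta^\star)+2\varepsilon R\Lambda.\tag{12}
$$

*In particular, for either kind of score, (3) and (4) with $K=216$ imply (5), and hence (2), with probability at least $1-\delta$.*

*Proof.* Take $t=\varepsilon/6$. By (11), the right side of (10) is at most $3st^2$. So $U\le s\varepsilon/2$ on $\mathcal B$, and (7) gives (12).

For the last assertion, recall that (3) implies (6). Also, (12) implies (5), because $2\le(2-\varepsilon)/(1-\varepsilon)$. If $\varepsilon\le2/3$, then $\log(6/\varepsilon)\le6\log(1/\varepsilon)$, so (4) implies (11). If $\varepsilon>2/3$, then (5) holds for every sample, since $\mathcal L$ varies by at most $2R\Lambda$ on $\mathcal B$. ∎

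**Remark 3.1 (Norm Scores).** The original argument asserts that $(1-\varepsilon)\mathcal L(\theta)\le\mathcal L_{\mathcal S}(\theta)$ with high probability at each fixed $\theta$, for a sample size independent of $n$. This can fail for norm scores.

Take $p=1$, $f_i(\theta)=\theta$ for $i<n$, and $f_n(\theta)=1$. Every row of $F(\theta)$ has norm one, so uniform sampling satisfies (3) with $\beta=1$. Yet $\mathcal L(0)=1$, while $\mathcal L_{\mathcal S}(0)=0$ with probability at least $1-s/n$. Our proof is unaffected, because centering removes constant terms.

**Remark 3.2 (Comparison of Proofs).** The original proof builds the dual matrix, invokes matrix concentration for the embedding, and takes a union bound over a net. It then transfers a two-sided estimate from the net to the minimizer.

Once the losses are centered as in Section 3.1, one could also finish with the classical covering argument. That is the shortest alternative we know. It still requires constructing a net, bounding its size, proving a tail inequality, taking a union bound and rounding to the net. Inequalities (8) and (9) replace these five steps. They also need neither the Donsker–Varadhan formula nor the martingale inequality used by Lee et al. (2024).

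The choice of distribution still matters, since it determines $\Lambda=\max_i\operatorname{Lip}(f_i^2)/\tau_i$. The next example bounds this constant for norm sampling.

**Example 3.1 (Single-index Models and ReLU Networks).** Center $\mathcal B$ at the origin. For data $(x_i,y_i)$, let $f_i=h_i-y_i$, where $h_i(0)=0$ and $\operatorname{Lip}(h_i)\le\gamma\|x_i\|$. Then

$$
\operatorname{Lip}(f_i^2)\le2\gamma\|x_i\|\big(\gamma R\|x_i\|+|y_i|\big)\le\gamma(2\gamma R+1)\big(\|x_i\|^2+y_i^2\big).
$$

Sampling with $\tau_i\propto\|x_i\|^2+y_i^2$ therefore satisfies (6) and gives

$$
\Lambda\le\gamma(2\gamma R+1)\sum_i\big(\|x_i\|^2+y_i^2\big).
$$

For $h_i(\theta)=\phi(\langle\theta,x_i\rangle)$ with $\phi(0)=0$, take $\gamma$ to be the Lipschitz constant of $\phi$. For $h_i(\theta)=\sum_ja_j\max\{\langle b_j,x_i\rangle,0\}$ with $\theta=(a_j,b_j)_j$, take $\gamma=R$. Indeed, almost everywhere along a segment in $\mathcal B$,

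$$
|\dot h_i|\le\|x_i\|\sum_j\big(|\dot a_j|\,\|b_j\|+|a_j|\,\|\dot b_j\|\big)\le R\,\|x_i\|\,\|\dot\theta\|.
$$

No lower bound on the weights $|a_j|$ is needed.

## 4. Conclusions and Further Thoughts

The guarantee of Rajmohan and Roosta follows from two estimates of one integral, with a sample size that is linear in $p$ and free of $\beta$.

Leverage scores remain useful for a different purpose, which is to approximate the value of the loss to relative accuracy. Appendix A.1 shows that the same method gives this too, again without embeddings or nets. Neither part of the appendix is used in the proof of Theorem 3.1.

## A. Appendix

### A.1. Relative Error for Leverage Scores

Under the leverage score hypothesis, the term involving $\Lambda$ can be reduced at only logarithmic cost. The first step below is the usual bound on sensitivities by leverage scores.

**Proposition A.1.** *Suppose that (3) holds for leverage scores and that $0<\Lambda<\infty$. Let $\kappa=(p+1)/\beta$ and $\varepsilon,\delta,t\in(0,1)$. If*

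$$
s\ge\frac{4\kappa}{\varepsilon^2}\Big(p\log\frac1t+\log\frac2\delta\Big),
$$

*then with probability at least $1-\delta$,*

$$
|\mathcal L_{\mathcal S}(\theta)-\mathcal L(\theta)|\le\varepsilon\mathcal L(\theta)+10\,tR\Lambda\qquad\text{for all }\theta\in\mathcal C.
$$

*Proof.* Let $\theta\in\mathcal C$, and let $P$ be the orthogonal projector onto the range of $F(\theta)$. This range contains the residual vector, and $P_{ii}\le(p+1)\tau_i(\theta)$. By Cauchy–Schwarz, $f_i(\theta)^2\le P_{ii}\mathcal L(\theta)$. Hence $g_i\le\kappa\mathcal L$ on $\mathcal C$.

Put $r=2tR\Lambda$ and $M=\mathcal L+2r$, and let

$$
\mathcal D=\{\omega\in\mathcal B:\ g_i(\omega)\le\kappa M(\omega)\text{ for all }i\}.
$$

For $\theta\in\mathcal C$ and $\omega\in\mathcal B_\theta$, we have $g_i(\omega)\le\kappa\mathcal L(\theta)+r\le\kappa M(\omega)$. Thus $\mathcal B_\theta\subseteq\mathcal D$.

On $\mathcal D$, define $v_i=(\mathcal L-g_i)/(\kappa M)$. Then $|v_i|\le1$ and $\sum_i\tau_iv_i=0$, and

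$$
\sum_i\tau_iv_i^2\le\frac{\sum_i\tau_ig_i^2}{(\kappa M)^2}\le\frac{\mathcal L}{\kappa M}\le\frac1\kappa .
$$

Set $V=\sum_kv_{i_k}$ and $\lambda=\varepsilon/2$. The calculation before (8), applied to $V$ and $-V$, gives $\mathbb E\,e^{\lambda|V|}\le2e^{s\lambda^2/\kappa}$ at each point of $\mathcal D$. By Markov's inequality and the bound on $s$, with probability at least $1-\delta$,

$$
\int_{\mathcal D}e^{\lambda|V|}\,d\mu\le\frac2\delta\,e^{s\lambda^2/\kappa}\le t^p\,e^{2s\lambda^2/\kappa}.
$$

On this event, for each $\theta\in\mathcal C$, the ball $\mathcal B_\theta$ of measure $t^p$ contains a point $\omega$ with $|V(\omega)|\le s\varepsilon/\kappa$. At that point,

$$
|\mathcal L_{\mathcal S}(\omega)-\mathcal L(\omega)|\le\varepsilon M(\omega)\le\varepsilon\mathcal L(\theta)+3r.
$$

Moving from $\omega$ to $\theta$ changes the left side by at most $2r$, and $5r=10\,tR\Lambda$. ∎

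### A.2. Losses That Are Only Continuous

Rajmohan and Roosta infer $\Lambda<\infty$ from continuity on $\mathcal B$, but continuity alone does not imply this. When $\Lambda=\infty$, the bound (5) is vacuous. Even then, (2) holds under (6) and (11), with a cruder constant that can grow with $n$.

Let $G=\sup_{\theta\in\mathcal C}\big(\sum_ig_i(\theta)^2\big)^{1/2}$, which is finite by continuity. Let $\hat\tau$ be the vector of empirical frequencies of $\mathcal S$. Since $\mathcal L_{\mathcal S}-\mathcal L=\sum_i(\hat\tau_i-\tau_i)g_i$, Cauchy–Schwarz gives

$$
\mathcal L(\theta^\star_{\mathcal S})-\mathcal L(\theta^\star)\le2G\,\|\hat\tau-\tau\|.
$$

Now $\mathbb E\|\hat\tau-\tau\|^2\le1/s$, and changing one draw changes $\|\hat\tau-\tau\|$ by at most $c=\sqrt2/s$. McDiarmid's inequality (1989) states that a function of $s$ independent variables with this bounded-difference property exceeds its mean by $x$ with probability at most $e^{-2x^2/(sc^2)}$. So with probability at least $1-\delta$,

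$$
\|\hat\tau-\tau\|\le\frac{1+\sqrt{\log(1/\delta)}}{\sqrt s}\le\frac\varepsilon2,
$$

where the last step uses (11). Hence $\mathcal L(\theta^\star_{\mathcal S})\le\mathcal L(\theta^\star)+\varepsilon G$.
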